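# Worst-Case Cost of Identifying the Optimal Active Set in Noninterior Continuation Methods for LCP

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xiu and Zhang proved that a noninterior continuation method finds the optimal active set of a nondegenerate P-matrix linear complementarity problem in $O(\rho\log(\beta_0\mu_0/\tau))$ iterations. Here $\rho$ is of order $\beta_0\mathcal L^{-2}$, $\mu_0$ is the initial smoothing parameter, $\beta_0\mu_0$ bounds the initial residual, $\mathcal L$ is the constant of Burke and Xu, and $\tau$ depends on the problem. We show that the factor $\rho$ is attained. For small $\mathcal L$, prescribed up to a constant factor, and $1\le\beta_0\le\exp(c\mathcal L^{-1/5})$, we construct a problem of large order on which $\Omega(\rho)$ Newton steps for the Chen–Harker–Kanzow–Smale equation are needed. This holds for all step sizes in $(0,1]$ and all nonincreasing smoothing parameters, provided the residual stays within a fixed multiple of $\beta_0\mu_0$. The matrix may be taken positive definite. We also sharpen the bound for the Xiu–Zhang algorithm to $O(\beta_0\mathcal L^{-2}+\mathcal L^{-1}\log(2+\mu_0/\sigma_{LCP}))$, where $\sigma_{LCP}$ is the strict complementarity margin. In the above range, and for $\sigma_{LCP}\le\mu_0$, this is its exact worst-case order.

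**AMS subject classifications:** 90C33; 65H10; 90C60

**Key words:** Linear complementarity, P-matrix, Noninterior continuation method, Optimal active set, Lower bound

## 1. Introduction

For $M\in R^{n\times n}$ and $q\in R^n$, the linear complementarity problem (LCP) asks for $w=(x,y)$ with

$$y=Mx+q,\quad x\ge0,\quad y\ge0,\quad x^Ty=0.\tag{1.1}$$

Noninterior continuation methods, which go back to Chen and Harker [6] and Kanzow [11], apply damped Newton steps to a smoothed form of (1.1) while the smoothing parameter $\mu$ decreases. Their iterates need not be nonnegative, so they are easy to start.

For a P-matrix, Burke and Xu [5] gave an iteration bound with no explicit dependence on $n$. It uses a constant $\mathcal L\in(0,1]$ derived from that of Mathias and Pang [13]. Xiu and Zhang [14] then showed that, in a two-phase variant, the signs of $x_i-y_i$ reveal the optimal active set after

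$$O\left(\rho\log\frac{\beta_0\mu_0}{\tau}\right),\qquad \rho=\beta_0\left(\frac{1+\mathcal L}{\mathcal L}\right)^2,\tag{1.2}$$

iterations. The factor $\rho$ is linear in the initial residual and quadratic in $1/\mathcal L$. Its derivation allows the longest Newton direction to meet the largest curvature at every iteration, so one may suspect that a better analysis or a better line search would reduce it.

Progress on related methods supports this suspicion. Dai et al. [7] obtained the short-step interior point bound for a smoothing Newton method in conic programming. Ma, Végh and Vladu [12] reduced the dependence of interior point methods on the handicap from linear to a square root. Both bounds depend on the dimension. In the other direction, the undamped Newton-min method can cycle [3], its Harker–Pang globalization can take $n$ steps [8], and log-barrier methods can take exponentially many steps [1]. These examples concern other algorithms, and we know of no published lower bound that matches $\rho$.

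Section 2 describes a class of methods with arbitrary step sizes and arbitrary nonincreasing smoothing parameters. In Section 3 we construct a problem on which every such method whose residual stays below $B\mu_0$ needs $\Omega(\beta_0^2\mathcal L^{-2}/B)$ steps, for parameters in the range (3.1). For $B=O(\beta_0)$ this is $\Omega(\rho)$. In Section 4 we replace (1.2) by

$$O\left(\frac{\beta_0}{\mathcal L^2}+\frac1{\mathcal L}\log\Big(2+\frac{\mu_0}{\sigma_{LCP}}\Big)\right),\tag{1.3}$$

and show that in this range the Xiu–Zhang algorithm attains both terms on problems of polynomial order.

We write $u=x-y$ and $t_+=\max\{t,0\}$. For a quantity $f$ evaluated along the iterates, $\delta f^k=f^{k+1}-f^k$. The length of an interval $J$ is $|J|$. The letters $c$ and $C$ denote positive constants that may change from line to line. They are absolute in Section 3 and may depend on the line search constant $\sigma$ in Section 4.

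## 2. A class of algorithms

We work under the hypotheses of [14].

ASSUMPTION (A) $M$ is a P-matrix.

ASSUMPTION (B) The solution $w^*$ satisfies $\sigma_{LCP}:=\min_i|x_i^*-y_i^*|>0$.

The active set is estimated by $\mathcal A(w)=\{i\mid x_i<y_i\}$. Let $\alpha(M)=\min_{\|x\|_\infty=1}\max_i x_i(Mx)_i$, and let $\mathcal L$ be the least value of $\alpha$ over all principal pivotal transforms of $M$. The Chen–Harker–Kanzow–Smale function and the residual are

$$p(u,\mu)=\frac{u+\sqrt{u^2+4\mu^2}}2,\qquad \Phi_i(w,\mu)=x_i-p(u_i,\mu).$$

Primes denote derivatives in $u$. The first lemma follows by direct calculation.

LEMMA 2.1. *Let $D=p'(u,\mu)$ and $\omega=\partial p/\partial\mu=2\mu/\sqrt{u^2+4\mu^2}$. Then:*

(i) $\omega^2=4D(1-D)$, $\ 0\le p-u_+\le\mu$, *and* $p''=\omega^3/(4\mu)\le1/|u|$.

(ii) $|\partial\log\omega/\partial u|\le1/(4\mu)$ *and* $0\le\partial\log\omega/\partial\log\mu\le1$.

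(iii) *If $\mu\le1$, then $p-u_+\le1/|u|$, $\ \omega\le2/|u|$, $\ |D-1_{\{u>0\}}|\le1/u^2$, and $p''\le2/|u|^3$.*

LEMMA 2.2. *Under Assumption (A),*

$$\mathcal L=\min\{\max_i x_iy_i\mid y=Mx,\ \|(x,y)\|_\infty=1\}.\tag{2.1}$$

*Moreover, suppose that $y=Mx$, $D_i\in[0,1]$, $a,b\ge0$, and*

$$|(1-D_i)x_i+D_iy_i|\le a+2b\sqrt{D_i(1-D_i)}\quad\text{for all }i.$$

*Then $\|(x,y)\|_\infty\le a/\mathcal L+b/\sqrt{\mathcal L}$.*

*Proof.* A pivotal transform preserves the products $x_iy_i$, and its argument is a subvector of $(x,y)$. This gives "$\ge$" in (2.1). The transforms $M$ and $M^{-1}$ give "$\le$".

If $b=0$ and $x_iy_i>0$, then $\min\{|x_i|,|y_i|\}\le a$, so $x_iy_i\le a\|(x,y)\|_\infty$. If $a=0$, the inequality $4st\le(s+t)^2$ gives $x_iy_i\le b^2$. In both cases (2.1) gives the bound. In particular the linear system is nonsingular, and the general case follows by splitting its right-hand side. □

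Write $\Phi^k=\Phi(w^k,\mu_k)$ and $D_i^k=p'(u_i^k,\mu_k)$. A *Newton sequence* starts from $w^0$ with $y^0=Mx^0+q$ and satisfies $w^{k+1}=w^k+\theta_k\triangle w^k$, where

$$\triangle y^k=M\triangle x^k,\qquad(1-D_i^k)\triangle x_i^k+D_i^k\triangle y_i^k=-\Phi_i^k.\tag{2.2}$$

The numbers $\theta_k\in(0,1]$ and $\mu_{k+1}\in(0,\mu_k]$ are arbitrary. Every such sequence obeys

$$\Phi^{k+1}=(1-\theta_k)\Phi^k-R^k+V^k,\tag{2.3}$$

where

$$R_i^k=p(u_i^{k+1},\mu_k)-p(u_i^k,\mu_k)-D_i^k\,\delta u_i^k\ge0,$$

$$V_i^k=p(u_i^{k+1},\mu_k)-p(u_i^{k+1},\mu_{k+1})\in[0,\mu_k-\mu_{k+1}].$$

The method of [14] generates the following Newton sequence.

**Algorithm XZ.** Given $\sigma\in(0,1/2]$, let $\beta^*=\mathcal L/(2(1+\mathcal L))$ and $\beta_0\ge\max\{1,\|\Phi^0\|_\infty/\mu_0\}$. In each iteration, $\theta_k$ is the largest of $1,1/2,1/4,\dots$ with

$$\|\Phi(w^{k+1},\mu_k)\|_\infty\le(1-\sigma\theta_k)\|\Phi^k\|_\infty.\tag{2.4}$$

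*Phase (I).* Keep $\mu_k=\mu_0$ until $\|\Phi^k\|_\infty\le\beta^*\mu_0$. Then set $\beta=\max\{(1-\sigma)\beta^*,\|\Phi^k\|_\infty/\mu_0\}$.

*Phase (II).* Use $\mu_{k+1}=(1-\sigma\beta\theta_k/2)\mu_k$.

REMARKS

(1) We number the iterations of both phases consecutively. We omit the exit at $\Phi^k=0$ in [14], since such a point lies on the central path and does not yet solve (1.1).

(2) By (2.3) and (2.4), $\|\Phi^k\|_\infty\le\beta\mu_k$ throughout Phase (II).

## 3. A lower bound for identification

Let $K\ge2$, $\beta_0\ge1$ and $m=\lceil\log_2(K\beta_0)\rceil$. Throughout this section $\mu_0=1$, $X=K\beta_0/4$, and

$$\beta_0\le B\le c_0\,\beta_0K/m^5.\tag{3.1}$$

We fix a large absolute constant $A_0$, which is a power of two, and then a small absolute constant $c_0$. Note that (3.1) forces $K$ and $m$ to be large. The problem below does not depend on $B$.

The idea is as follows. One variable has to travel the distance $X$. Other variables turn its motion into an oscillation across a kink of $(\cdot)_+$. The remainders $R^k$ in (2.3) all have one sign, so they accumulate in the oscillating coordinate. A long step may disturb an oscillator, and we therefore include one for each possible arrangement of the steps.

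The first index is the *driver*, with

$$y_0=(x_0-6X)/K,\qquad s:=x_0-4X.$$

Every other index $g$ is a *gate*. Its equation is $y_g=x_g-u_g$, where the *input* $u_g$ is an affine function of earlier variables. Thus $M$ is lower triangular with positive diagonal. At the solution, $s=2X$ and $x_g=(u_g)_+$. We first add *simple gates* with inputs $s-t$, for all integers $t\in[0,3X/2]$.

A *node* is an affine function of the variables. Given nodes $F$ and $G$, a *max gate* has input $G-F$ and output node $F+x_g$. A *min gate* has input $F-G$ and output node $F-x_g$. When $x_g=(u_g)_+$, these outputs are $\max\{F,G\}$ and $\min\{F,G\}$. This encoding is standard for rectifier networks; see [2].

A *scale* is a power of two $A\in[A_0,X/100]$. Choose a scale and *centers* $c_1<\dots<c_\nu$ in $AZ\cap[0,X+A]$ that are at least $8A$ apart, and put $c_{\nu+1}=c_\nu+8A$. The corresponding *network* has three parts.

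- For each $j\le\nu$, two min gates form the *leaf* $\min\{\min\{s-c_j,A\},\ c_{j+1}-2A-s\}$.
- A binary tree of max gates joins the leaves. Each gate splits its consecutive leaves into two groups whose sizes differ by at most one. The left group is its first argument.
- With $Z$ the output of the root, there are *test gates* with inputs $Z-t$, for all $t\in2^{-m}\mathbb Z\cap[-2A,2A]$.

Our problem contains one network for each choice of scale and centers. All networks share the driver. The starting point has $s=0$ and $x_g=p(u_g,1)$, so that $\Phi_g^0=0$ for every gate.

A hat denotes the *ideal* value of a node or input as a function of $s$, obtained by setting $x_g=(u_g)_+$ everywhere. A *path* is a descending chain of max and min gates in a network. It has at most $m$ gates.

Leaf $j$ has the interval $[c_j-A,c_{j+1}-A]$. For a max gate $g$, let $J_g'$ and $J_g''$ be the unions of the intervals in its left and right groups, and let $J_g=J_g'\cup J_g''$. Its *kink* $t_g$ is the common endpoint of $J_g'$ and $J_g''$. The kinks of the two min gates of leaf $j$ are $c_j+A$ and $c_{j+1}-3A$. Distinct kinks of a network are at least $2A$ apart.

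LEMMA 3.1. *In each network the following hold.*

(i) *For a min or max gate, $\hat u_g(t_g)=0$, and $\hat u_g$ has slope $1$ or $2$ on $[t_g-A,t_g+A]$.*

(ii) *For a min gate, $|\hat u_g(s)|\ge|s-t_g|$ for all $s$. For a max gate this holds on $J_g$, while $\hat u_g=-|J_g'|$ to the left of $J_g$ and $\hat u_g=|J_g''|$ to its right.*

(iii) *For every path $\pi$ and every $s$, $\ \sum_{g\in\pi}1/\max\{A,|\hat u_g(s)|\}\le C/A$.*

*Proof.* The maximum of a group of consecutive leaves with interval $J$ lies in $[-A,A]$ on $J$ and equals $-A-\operatorname{dist}(s,J)$ elsewhere. This and the formula for the leaves give (i) and (ii).

For (iii), each leaf interval has length at least $8A$, and the number of leaves decreases geometrically along $\pi$. So the reciprocals of $|J_g'|$ and $|J_g''|$ sum to at most $C/A$.

It remains to show that at most $i+3$ gates of $\pi$ have $|t_g-s|\le2^iA$. Consider the two highest max gates of this kind, if there are two. One group of the lower gate lies between their kinks, so the lower gate has at most $2^i$ leaves. Hence there are at most $i+1$ such max gates, besides two min gates. □

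LEMMA 3.2. *The problem satisfies $1/(9K)\le\mathcal L\le1/K$, $\ \sigma_{LCP}\ge1$ and $\|\Phi^0\|_\infty\le\beta_0$.*

*Proof.* We have $\mathcal L\le\alpha(M)\le M_{00}=1/K$. For the lower bound, let $y=Mx$ and $\max_ix_iy_i\le1$, and drop the constant terms of all nodes. Then $|x_0|\le\sqrt K$. For a gate, $x_g(x_g-u_g)\le1$ puts $x_g$ within distance $1$ of the segment joining $0$ and $u_g$. So each output is within $1$ of a convex combination of its two arguments, and every node has modulus at most $\sqrt K+m$. Therefore

$$\|(x,y)\|_\infty\le2(\sqrt K+m)+1\le3\sqrt K,$$

and (2.1) applies.

All leaf intervals lie to the left of $1.1X$. At $s=2X$, Lemma 3.1(ii) bounds the inputs of min and max gates below by $1$. The inputs of simple and test gates have modulus at least $X/2$, and $u_0^*=6X$. Finally, $|\Phi_0^0|\le2X/K+1/(4X)\le\beta_0$. □

Now consider any Newton sequence from this starting point. Let $s_k$ be its values of $s$, and put $h_k=s_{k+1}-s_k$. Suppose that $T$ is the first index with $s_T\ge X$, and that $\|\Phi^k\|_\infty\le B$ for $k\le T$. All sums over steps below are restricted to $k<T$.

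LEMMA 3.3. *For $k<T$ we have $\Phi_0^k\le-\beta_0/4$ and $\theta_kX/2\le h_k\le10B$. Moreover $s_T\le2X$, and $\sum_kR_g^k\le6B$ for every gate $g$.*

*Proof.* If $0\le s_k<X$, then $\Phi_0^k\le y_0^k\le-X/K=-\beta_0/4$. Also $u_0^k\ge4X$, so $1-D_0^k\le1/K$. The equation

$$(1-D_0^k+D_0^k/K)\,h_k=-\theta_k\Phi_0^k$$

gives $h_k\ge\theta_kX/2$. By induction this applies to all $k<T$.

Some simple gate has input in $[-3,-2]$ at step $k$. By Lemma 2.1(iii) its remainder is at least $(h_k-3)-\frac12-\frac14h_k$. By (2.3) it is at most $2B+1$. Hence $h_k\le10B$.

It follows that $s_T\le2X$ and $\sum\theta_k\le4$. Summing (2.3) gives $\sum R_g^k\le B+4B+1$. □

To measure the size of the steps near a position $t$, define

$$\lambda(t)=\max\Big\{A_0,\ \max_{k<T}\big(m^2h_k-|s_k-t|\big)\Big\}.$$

This function is $1$-Lipschitz. The next lemma says that a network behaves almost ideally if the steps near its centers are short.

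LEMMA 3.4. *Consider a network of scale $A$ with $\lambda(c_j)\le2A$ for $j\le\nu$. For $k<T$ we have $|Z^k-\hat Z(s_k)|\le A/10$. If $s_k$ is at distance at least $A/2$ from all its kinks, then also $|\delta Z^k-\hat Z'(s_k)h_k|\le h_k/4$.*

*Proof.* Every kink and every endpoint of a leaf interval lies within $7A$ of a center. For such a point $t$ we have $\lambda(t)\le9A$, and so

$$h_k\le10\,m^{-2}\max\{A,|s_k-t|\}\qquad(k<T).\tag{3.2}$$

We prove by induction from the leaves upward that each min or max gate satisfies

$$|u_g^k-\hat u_g(s_k)|\le A/5\quad(k\le T),\qquad\sum_kR_g^k\le\frac A{100m}.\tag{3.3}$$

*Consequences of (3.3).* Let $H$ be a node such that (3.3) holds for all gates at or below it, and let $\pi$ be a path among these gates. At any $s$, at most one gate has $|\hat u_g(s)|<A$. Hence Lemma 3.1(iii) gives

$$\sum_{g\in\pi}\min\{1,2/|u_g^k|\}\le C\qquad(k\le T).$$

By Lemma 2.1, $\sum_{g\in\pi}V_g^k\le C(\mu_k-\mu_{k+1})$. Since $\Phi_g^0=0$, (2.3) yields $\sum_{g\in\pi}|\Phi_g^k|\le A/100+C$. Adding the differences $p(u_g^k,\mu_k)-(u_g^k)_+$ gives a bound of the same form for $\sum_{g\in\pi}|x_g^k-(u_g^k)_+|$. Both sums are at most $A/10$ when $A_0$ is large. As max and min are $1$-Lipschitz in the maximum norm,

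$$|H^k-\hat H(s_k)|\le A/10.\tag{3.4}$$

By (2.2), the output of a gate with arguments $F,G$ has the increment

$$(1-D_g^k)\,\delta F^k+D_g^k\,\delta G^k\mp\theta_k\Phi_g^k.$$

Descend from $H$, choosing the second argument at each gate with probability $D_g^k$. The descent ends at an affine function of $s$ with slope $0$ or $\pm1$. Let $e_k$ be the expected slope. Using $\theta_k\le2h_k/X$, we get

$$|\delta H^k-e_kh_k|\le\theta_kA/10\le h_kA/(5X).\tag{3.5}$$

Suppose that $s_k$ is at least $A/2$ from all kinks at or below $H$. By Lemmas 2.1(iii) and 3.1(iii), the descent departs from the ideal one with probability at most $C/A^2\le1/10$. In that case

$$|\delta H^k-\hat H'(s_k)h_k|\le h_k/4.\tag{3.6}$$

*The induction step.* Suppose that (3.3) holds strictly below $g$. Applying (3.4) and (3.5) to the two arguments of $g$ gives the first part of (3.3), and also $|\delta u_g^k|\le3h_k$. To bound the remainders we divide the steps into three classes.

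(a) *Steps with $|s_k-t_g|\le A$.* These steps are consecutive. By (3.6), Lemma 3.1(i) and (3.2), the input increases during them, stays in $[-3A,3A]$, and has increments at most $\eta=30A/m^2$. The steps whose input interval meets $[-\eta,\eta]$ contribute at most $4\eta$, because $R_g^k\le\delta u_g^k$. For each other step, $p''\le1/|u|$ gives $R_g^k\le\eta\int du/|u|$, with the integral over its input interval. The total is at most

$$4\eta+2\eta\log(3A/\eta)\le CAm^{-2}\log m.$$

(b) *Steps with $d_k:=|s_k-t_g|>A$ and, for a max gate, $\operatorname{dist}(s_k,J_g)<A$.* Lemma 3.1(ii) gives $|\hat u_g(s_k)|\ge8d_k/9$. By (3.2), the input has modulus at least $d_k/2$ throughout the step. Thus

$$R_g^k\le Ch_k^2d_k^{-3}\le Cm^{-2}h_kd_k^{-2}.$$

The intervals $[s_k,s_{k+1}]$ do not overlap and $h_k\le d_k/2$. Comparison with an integral bounds the total by $Cm^{-2}$.

(c) *Steps of a max gate with $d_k:=\operatorname{dist}(s_k,J_g)\ge A$.* All leaves below $g$ now have the same ideal slope. Within any leaf, the descent misses that slope with probability at most $C/d_k^2$. By (3.5),

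$$|\delta u_g^k|\le Ch_k(d_k^{-2}+A/X).$$

By (3.2) the step does not reach $J_g$, so the input has modulus at least $7A$ throughout it. Since $d_k\le2X$,

$$R_g^k\le Ch_k^2(d_k^{-4}+X^{-2})\le Cm^{-2}h_k(d_k^{-3}+X^{-1}).$$

The total is again at most $Cm^{-2}$.

For large $m$ the three totals add up to at most $A/(100m)$. This proves (3.3). The lemma is (3.4) and (3.6) for $H=Z$. □

LEMMA 3.5. *For every scale $A$,*

$$\sum_{k:\ \lambda(s_k)\le A}h_k^2\le CAB.\tag{3.7}$$

*Proof.* Assign each such step to a multiple $jA$ within $A/2$ of $s_k$. It suffices to treat one residue class of $j$ modulo $8$. The multiples used in that class are the centers of a network to which Lemma 3.4 applies. Since $\hat Z(s)=s-c_j$ on $[c_j-A,c_j+A]$, each assigned step satisfies

$$Z^k,Z^{k+1}\in[-A,A],\qquad\tfrac34h_k\le\delta Z^k\le\tfrac54h_k.$$

Put $\zeta=2^{-m}$, and let $t$ run over the offsets of the test gates of this network. For $v,v+\zeta\in[-A,A]$, telescoping gives

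$$\sum_t\big[p'(v+\zeta-t,\mu_k)-p'(v-t,\mu_k)\big]=p'(v+\zeta+2A,\mu_k)-p'(v-2A,\mu_k)\ge\tfrac12.$$

Since $p'$ is increasing, the remainders of the test gates at an assigned step add up to

$$\int_0^{\delta Z^k}\sum_t\big[p'(Z^k+\xi-t,\mu_k)-p'(Z^k-t,\mu_k)\big]\,d\xi\ \ge\ \frac{(\delta Z^k)^2}{4\zeta}-\frac{\delta Z^k}2.$$

There are at most $5A/\zeta$ test gates, and each has total remainder at most $6B$. Summing over the assigned steps, we obtain

$$\sum(\delta Z^k)^2\le120AB+2\zeta\sum\delta Z^k\le120AB+5\zeta X.$$

As $\zeta X\le1$, (3.7) follows. □

THEOREM 3.1. (Lower Bound for Arbitrary Step Size Rules) *There are absolute constants $c_0,c_1>0$ with the following property. Let $K\ge2$ and $\beta_0\ge1$ satisfy $m^5\le c_0K$. Then there is a P-matrix LCP with*

$$1/(9K)\le\mathcal L\le1/K,\qquad\sigma_{LCP}\ge\mu_0=1,$$

*and a starting point with $\|\Phi^0\|_\infty\le\beta_0$, for which the following holds. Let $B$ satisfy (3.1), and let a Newton sequence satisfy $\|\Phi^k\|_\infty\le B$ for $k\le N$. If $\mathcal A(w^N)=\mathcal A(w^*)$, or if $\|\Phi^N\|_\infty<\beta_0/4$, then*

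$$N\ge c_1\,\beta_0^2K^2/B.$$

*The matrix can be chosen lower triangular and, in addition, positive definite.*

*Proof.* While $s_k<X$, the simple gate with input $s-\lceil X\rceil$ is misclassified, and the driver has residual at least $\beta_0/4$. Hence $T\le N$.

Let $U=\{t\mid\lambda(t)>A_0\}$. For $t\in U$, choose $k$ attaining the maximum in $\lambda(t)$. Then $|t-s_k|<m^2h_k$. The Lipschitz property and the definition of $\lambda$ give $\lambda(s_k)=m^2h_k>A_0$. Call a step with this last property *extremal*.

Since $m^2h_k\le10m^2B\le X/200$, each extremal step has $A/2<m^2h_k\le A$ for some scale $A$. By (3.7), the extremal steps of one scale have total length at most $Cm^2B$. There are at most $m$ scales. So the measure of $U$ is at most $Cm^5B$, which is at most $X/2$ by (3.1).

We always have $h_k\le\lambda(s_k)/m^2$. Hence a step with $\lambda(s_k)>2A_0$ lies entirely in $U$. The remaining steps have total length at least $X/2$. The Cauchy–Schwarz inequality and (3.7) with $A=2A_0$ give $X^2/4\le CA_0BT$, which is the claimed bound.

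It remains to obtain positive definiteness. A triangular matrix with positive diagonal becomes positive definite under a suitable row scaling (see, e.g., [9]). So there are positive integers $n_i$ with $\sum_in_ix_i(Mx)_i>0$ for $x\ne0$. Replace index $i$ by $n_i$ copies, with equations

$$y_{i,r}=M_{ii}x_{i,r}+\sum_{j<i}M_{ij}\bar x_j+q_i,$$

where $\bar x_j$ is the mean of the copies of $x_j$. The new quadratic form is

$$\sum_in_i\bar x_i(M\bar x)_i+\sum_{i,r}M_{ii}(x_{i,r}-\bar x_i)^2,$$

which is positive definite. Copies that start equal remain equal and follow a Newton sequence of the original problem. The proof of Lemma 3.2 applies to each copy, and hence to the means. □

The step sizes in Theorem 3.1 may be chosen with full knowledge of the problem. Before copying, $\Phi^0$ has only one nonzero component. At fixed $\mu$, the case $B=\beta_0$ therefore covers every line search that keeps some $\ell_p$-norm of the residual at or below its initial value. This includes Armijo searches, exact searches on $(0,1]$, and the nonmonotone search of [10].

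## 4. Exact complexity of finding the optimal active set

The *identification time* is the least $N$ such that $\mathcal A(w^k)=\mathcal A(w^*)$ for all $k\ge N$. We estimate the two phases of Algorithm XZ separately. The first estimate is the classical additive decrease argument for damped Newton methods; compare [4, Section 10.3].

LEMMA 4.1. *Under Assumption (A), Phase (I) has at most $1+4\beta_0/(\sigma\mathcal L^2)$ iterations. In Phase (II), $\theta_k\ge\mathcal L$.*

*Proof.* Put $r=\|\Phi^k\|_\infty/\mu_k$. By Lemma 2.2, $\|\triangle u^k\|_\infty\le2r\mu_k/\mathcal L$. Since $p''\le1/(4\mu_k)$, a step $\theta$ has remainder at most $\theta^2r^2\mu_k/(2\mathcal L^2)$. So (2.4) holds whenever $\theta r\le\mathcal L^2$, and

$$\theta_k\ge\min\{1,\mathcal L^2/(2r)\}.$$

In Phase (I), $r>\mathcal L/4$, so each step lowers $r$ by at least $\sigma\mathcal L^2/4$. In Phase (II), $r\le\mathcal L/2$. □

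The bound $\theta_k\ge\mathcal L$ accounts for the factor $\mathcal L^{-2}$ that [14] obtains for Phase (II). In fact, only boundedly many steps of that phase are damped.

LEMMA 4.2. *There is $\mathcal L_0>0$, depending only on $\sigma$, such that under Assumption (A) and for $\mathcal L\le\mathcal L_0$, at most $O(\mathcal L^{-1}\log(1/\mathcal L))$ iterations of Phase (II) have $\theta_k<1$.*

*Proof.* Count from the start of Phase (II). Put

$$\gamma=\sigma\beta/2\in[\sigma\mathcal L/16,\ \mathcal L/8],\qquad t_k=\sum_{j<k}\theta_j.$$

Following (2.3), write $\Phi^k=G^k+S^k-Q^k$, where $G^0=\Phi^0$, $S^0=Q^0=0$, and

$$G^{k+1}=(1-\theta_k)G^k,\quad S^{k+1}=(1-\theta_k)S^k+V^k,\quad Q^{k+1}=(1-\theta_k)Q^k+R^k.$$

We suppress the index $k$ and mark step $k+1$ by a superscript $+$. With $\omega_i=\omega(u_i,\mu)$, define

$$a=\frac{\|G\|_\infty}\mu,\quad b_i=\frac{S_i}{\mu\omega_i},\quad b=\max_ib_i,\quad f=\max_i\frac{Q_i}{\mu\omega_i^2},\quad v=\frac{\|\triangle u\|_\infty}\mu.$$

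We have $\Phi_i/\mu\le a+b\omega_i$. We also have

$$-\Phi_i/\mu\le a+\min\{\beta,f\omega_i^2\}\le a+\sqrt{\beta f}\,\omega_i.$$

Lemma 2.2, together with $\|\Phi\|_\infty\le\beta\mu\le\mathcal L\mu/2$, gives

$$v\le1,\qquad v\le\frac{2a}{\mathcal L}+\frac{2\max\{b,\sqrt{\beta f}\}}{\sqrt{\mathcal L}}.\tag{4.1}$$

By Lemma 2.1(ii), each of $\mu$, $\mu\omega_i$ and $\mu\omega_i^2$ varies during an iteration by a factor of at most $E=\exp(\theta(v/2+6\gamma))$. Using $\partial p/\partial\mu=\omega$ and $p''\le\omega^2/(4\mu)$, we obtain

$$a^+\le E(1-\theta)a,\qquad E^{-1}\le\frac{b_i^+}{(1-\theta)b_i+\theta\gamma}\le E,\qquad f^+\le E\big((1-\theta)f+\theta v^2/8\big).\tag{4.2}$$

For small $\mathcal L$ we have $E\le e^{0.51\theta}$. Hence $a\le\beta e^{-0.49t}$ and $b=O(\mathcal L)$. By (4.1),

$$v^2/8\le0.3f+C(a^2/\mathcal L^2+b^2/\mathcal L).$$

Thus $f^+\le e^{-0.19\theta}f+C\theta(e^{-0.98t}+\mathcal L)$, which gives $f=O(\mathcal L+e^{-0.19t})$. Once $t\ge C\log(1/\mathcal L)$, we therefore have

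$$a\le\mathcal L^3,\qquad f=O(\mathcal L),\qquad v=O(\sqrt{\mathcal L}),\qquad E=1+O(\theta\sqrt{\mathcal L}).$$

Insert this better value of $E$ in (4.2). After $t$ has grown by a further constant, $0.99\gamma\le b_i\le1.01\gamma$ for all $i$. Then (4.1) gives $v^2/8\le\gamma/15+f/4$. After another constant increase of $t$ we have $f\le\gamma/10$. From then on,

$$0.89\,\gamma\mu\omega_i\le S_i-Q_i\le1.01\,\gamma\mu\omega_i,\qquad v^2/8\le11\gamma/120.$$

Let $W=\gamma\mu\max_i\omega_i$. The remainder of a full step is now at most $W/10$. If $\|G\|_\infty/W\notin[1/2,2]$, then $\|\Phi\|_\infty\ge0.39W$, and the full step satisfies (2.4). Each iteration multiplies $\|G\|_\infty/W$ by at most $E(1-\theta)\le e^{-\theta/2}$. So the iterations with this ratio in $[1/2,2]$ have step sizes summing to $O(1)$.

Altogether, the damped steps have step sizes summing to $O(\log(1/\mathcal L))$. Each is at least $\mathcal L$ by Lemma 4.1. □

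THEOREM 4.1. (Improved Upper Bound) *Under Assumptions (A) and (B), the identification time of Algorithm XZ is bounded by (1.3).*

*Proof.* In Phase (II), $|\min\{x_i,y_i\}|\le|\Phi_i|+\mu\le2\mu$. Since $\min\{x_i^*,y_i^*\}=0$, the number $\min\{x_i,y_i\}$ is a convex combination of $x_i-x_i^*$ and $y_i-y_i^*$. Lemma 2.2 gives $\|w-w^*\|_\infty\le2\mu/\mathcal L$. Hence $\mathcal A(w^k)=\mathcal A(w^*)$ as soon as $\mu_k<\mathcal L\sigma_{LCP}/4$.

A full step multiplies $\mu$ by at most $1-\sigma\mathcal L/16$. For $\mathcal L\le\mathcal L_0$, the result follows from Lemmas 4.1 and 4.2, because $\mathcal L^{-1}\log(1/\mathcal L)\le\mathcal L^{-2}$. For $\mathcal L>\mathcal L_0$, Lemma 4.1 alone shows that every step of Phase (II) reduces $\mu$ by a fixed factor. □

THEOREM 4.2. (Sharpness of Both Terms) *Let $K$ and $\beta_0$ be as in Theorem 3.1, and let $0<\varepsilon\le1$. There is a P-matrix LCP of order $O((K\beta_0)^5)$ with $1/(9K)\le\mathcal L\le1/K$ and $\sigma_{LCP}=\varepsilon$, and a starting point with $\mu_0=1$ and $\|\Phi^0\|_\infty\le\beta_0$, for which Algorithm XZ has identification time*

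$$\Omega\big(\beta_0K^2+K\log(2+1/\varepsilon)\big).$$

*Proof.* Take the problem of Section 3 without copying. Append one independent index with the equation $y=4(x-\varepsilon)$, started with zero residual. The bounds on $\mathcal L$ are unchanged, and $\sigma_{LCP}=\varepsilon$. Theorem 3.1 and its proof, with $B=\beta_0$, show that $s_k<X$ for all $k<c_1\beta_0K^2$. For these $k$ the algorithm is in Phase (I) and the active set is wrong.

We next reduce the order. By the proof of Lemma 4.1, each of these iterations examines $O(m)$ trial points. For each trial point at which $\|\Phi\|_\infty$ is attained in a network, keep one such network. Delete all other networks. A network depends only on itself and the driver, so every tested norm is unchanged, and these iterations are repeated exactly. Each network has $O(X^2)$ indices, which gives the stated order. Lemma 3.2 remains valid for the reduced collection of networks.

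Finally, suppose that the appended index is classified correctly in Phase (II). Then $x\ge y$, so $x\le4\varepsilon/3$, and its residual satisfies

$$-\mu/4\le x-p(x-y,\mu)\le4\varepsilon/3-\mu.$$

Thus $\mu\le2\varepsilon$. Each iteration multiplies $\mu$ by at least $1-1/(8K)$, so reaching this value takes $\Omega(K\log(1/(2\varepsilon)))$ iterations. The larger of the two lower bounds gives the result. □

Theorems 4.1 and 4.2 determine the worst-case identification time of Algorithm XZ up to a constant factor when $\mathcal L$ is small, $\beta_0\le\exp(c\mathcal L^{-1/5})$ and $\sigma_{LCP}\le\mu_0$. The logarithm in (1.2) can be separated from $\rho$, but $\rho$ itself remains. By Theorem 3.1, it remains under every step size rule and every nonincreasing smoothing schedule that keep the residual at its initial order.

Several questions are left open. The problem that defeats all rules at once has order exponential in $K\beta_0$, and we have reduced it to polynomial order only for Algorithm XZ. The lower bound also says nothing about methods that increase $\mu$, change the right-hand side of (2.2), or let the residual grow beyond (3.1). It would be interesting to know whether unrestricted step sizes alone can make the dependence on $\beta_0$ logarithmic.
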